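# Two-eigenfunction correlation in the Anderson model of high dimensionality: a tangent law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the correlation $K(\omega)$ of two eigenfunction intensities at the same site in the Anderson model with box disorder of width $W$. We take energies in the central half of the band and let the coordination number $D$ tend to infinity, with $D\ll W=O(D\ln D)$. Cuevas and Kravtsov suggested that in high dimension $K(\omega)$ falls off faster than $1/\omega$. Since $K$ has total weight one, we ask how this weight is shared among the frequency scales.

For the lattice $\mathbb Z^d$, with $\lambda=2d/W$ and fixed $0<t<\pi/4$, we prove that the weight above the frequency $\omega=e^{-t/\lambda}$ is asymptotic to $\pi\lambda\tan(\pi/4+t)$, provided $\omega\ge d^{-\gamma}$ for some $\gamma<1/6$. In this range the decay exponent, measured over wide frequency windows, does exceed one. For $W\le 0.42\,d\ln d$ we also prove that almost all the weight sits at the pole of the tangent, $\ln(1/\omega)\sim\pi W/8d$.

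On the Bethe lattice we remove the restriction $\omega\ge d^{-\gamma}$ and obtain the limiting function in the metal, at criticality and in the insulator. The exponent exceeds one all the way down to the pole exactly when the limit of $W/W_c$ is at most $1/\pi$, where $W_c=4D\ln D$.

## I. Introduction

Eigenfunctions near the Anderson transition are sparse, and yet two of them with close energies overlap strongly. The overlap is measured by

$$K(\omega)\propto\Big\langle\sum_{i,j}|\psi_i(0)|^2|\psi_j(0)|^2\,\delta(E_i-E_j-\omega)\Big\rangle . \tag{1}$$

At the critical point, Chalker's scaling [1] gives $K\propto\omega^{-\mu}$ with $\mu=1-d_2/d<1$, where $d_2$ is the correlation dimension. Cuevas and Kravtsov [2] found that a power law survives away from the critical point, in a window $\delta_\xi<\omega<E_0$. From an analogy with power-law random matrices they suggested that $\mu>1$ in a metal of high enough dimension. The return probability would then stay constant up to times of order $1/\delta_\xi$. They proposed this as the sign of a new metallic state.

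Most analytical knowledge of high dimensions comes from the Bethe lattice. For large coordination number $D$ its critical disorder is asymptotic to $W_c=4D\ln D$ [3]; see Refs. [4,5] for rigorous results. A wide intermediate regime separates $W_c$ from the golden-rule regime $W\ll D$ [6]. Mirlin and Fyodorov [7] studied it by supersymmetric methods. They found exponentially small level widths and a critical inverse participation ratio $1-O(1/\ln D)$.

Tikhonov and Mirlin [8] studied Eq. (1) on random regular graphs and proposed the critical form $1/(\omega|\ln\omega|^{3/2})$. Rizzo, Tarzia and Vecchiarelli [9] obtained $\mu<1$ in the insulator by matched asymptotics, together with a critical correction that corresponds to $1/(\omega\ln^2\omega)$. Scardicchio and Vanoni [10] gave a phenomenological theory in which the tail exponent of the local density of states runs with the scale. The results of Refs. [6–10] are not rigorous, and Refs. [4,5] concern the spectral type and the position of the transition.

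Our starting point is that completeness of the eigenfunctions makes $K$ a probability distribution. The inequality $\mu>1$ says that each decade of frequency carries more weight than the decade above it. We therefore ask for the distribution of $\ln(1/\omega)$ under $K$ as $d\to\infty$. The answer is an elementary function, and in a range of frequencies it can be proved on $\mathbb Z^d$ itself. We have not found this law in the literature for either lattice. For the tree, the existence of an exponentially small scale $\delta_\xi$ goes back to Ref. [7].

The results are stated in Sec. II. Section III relates $K$ to the self-energy, and Sec. IV describes the chains of resonances that produce the tangent. In Sec. V we control the loops of $\mathbb Z^d$. In Sec. VI we derive a linear equation for the tail of the self-energy distribution, and in Sec. VII we use it to prove the main theorems. Section VIII follows the Bethe lattice formula through the transition. The Conclusion lists the results and their limits.

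## II. The weight of eigenfunction correlations at large coordination number

The lattice is either $\mathbb Z^d$, with $D=2d$, or the Bethe lattice with coordination number $D$. The Hamiltonian is $H=A+V$, where $A$ is the adjacency matrix. The on-site energies $v_r$ are independent and uniform on $[-W/2,W/2]$. All limits are taken along a sequence with

$$D\to\infty,\qquad \lambda=\frac DW\to0,\qquad \lambda\ln D\to a\in(0,\infty]. \tag{2}$$

Thus $a$ is the limit of $W_c/4W$.

Let $\sigma$ be the spectral measure of $H$ at the origin, and let $I=[-W/4,W/4]$. The infinite-volume form of Eq. (1), with one energy restricted to $I$, is the probability measure

$$K(B)=\frac{\big\langle\int_I\sigma(dE)\,\sigma(E+B)\big\rangle}{\langle\sigma(I)\rangle}. \tag{3}$$

We describe it by

$$S(\eta)=K(\{|\omega|>\eta\}),\qquad Q(\eta)=\int\frac{\omega^2}{\omega^2+4\eta^2}\,K(d\omega). \tag{4}$$

The return probability at time $\tau$ is the cosine transform of $K$. Its time average with weight $2\eta e^{-2\eta\tau}$ is $1-Q(\eta)$. Throughout the paper,

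$$\eta=e^{-t/\lambda}\quad\text{with } t>0 \text{ fixed}.$$

**Theorem 1.** *Consider the model on $\mathbb Z^d$ in the limit (2).*

*(i) If $t<\min(\pi/4,\,a/6)$, then*

$$\lim\frac{S(\eta)}{\lambda}=\lim\frac{Q(\eta)}{\lambda}=\pi\tan\Big(\frac\pi4+t\Big). \tag{5}$$

*(ii) If $a>3\pi/2$ and $t>\pi/4$, then $S(\eta)\to1$ and $Q(\eta)\to1$.*

The condition $a>3\pi/2$ holds when $d\ll W\le0.42\,d\ln d$. In that range the theorem covers every $t\ne\pi/4$. Almost all the weight of $K$ then lies at the scale

$$\delta_\xi=\exp\Big[-(1+o(1))\frac{\pi W}{8d}\Big],$$

and the averaged return probability falls from 1 to 0 at the corresponding time scale.

Differentiating Eq. (5) formally gives

$$K(\omega)\simeq\frac{\pi\lambda^2}{2\omega\cos^2\!\big(\frac\pi4+\lambda\ln\frac1\omega\big)},\qquad \mu\simeq1+2\lambda\tan\Big(\frac\pi4+\lambda\ln\frac1\omega\Big). \tag{6}$$

We claim Eq. (6) only in the following averaged sense. Take equally spaced $t_1<t_2<t_3$ in the range of part (i), and put $\omega_i=e^{-t_i/\lambda}$. Define $\mu$ by the relation that holds for a pure power law:

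$$\frac{S(\omega_3)-S(\omega_2)}{S(\omega_2)-S(\omega_1)}=\Big(\frac{\omega_1}{\omega_2}\Big)^{\mu-1}.$$

The tangent is strictly convex, so $\mu>1$ for all large $d$, as suggested in Ref. [2]. The limit of $(\mu-1)/\lambda$ tends to $2\tan(\pi/4+t)$ as the three points approach $t$.

To state the result for the Bethe lattice, define a kernel on $u,u'\ge0$ by

$$T(u,u')=\mathbf 1\{u+u'<2t,\ |u-u'|<2a\}. \tag{7}$$

Let $\Lambda(t)$ be the norm of $T$ on $L^2(0,\infty)$, and let $t_c=\sup\{t:\Lambda(t)<1\}$. For $t<t_c$ put

$$\Phi_a(t)=1+\sum_{j\ge1}\int T(0,u_1)T(u_1,u_2)\cdots T(u_j,0)\,du_1\cdots du_j . \tag{8}$$

**Theorem 2.** *Consider the model on the Bethe lattice in the limit (2). If $t<t_c$, then $S(\eta)/\lambda$ and $Q(\eta)/\lambda$ tend to $\pi\Phi_a(t)$. If $t>t_c$, then $S(\eta)$ and $Q(\eta)$ tend to 1.*

We write $\ell=\ln D$, and $\langle Z;\mathcal E\rangle$ for the average of $Z\mathbf 1_{\mathcal E}$. Constants $C,c>0$ may depend on $t$, $a$ and fixed test functions. By Eq. (2), $1/\lambda=O(\ell)$ and $\lambda\ln W\to a$. In particular, $\ell^CD^{-c}=o(\lambda)$ and $\ln(W/\eta)=O(\ell)$.

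## III. The correlation function and the self-energy

Let $z=E+i\eta$ with $E\in I$. We allow $E$ to depend arbitrarily on $D$, so all limits below are uniform in $E\in I$.

Let $G=(H-z)^{-1}$. Let $G'$ be the resolvent with the origin removed, extended by zero, and let $f$ be the indicator function of the neighbours of the origin. The Schur complement formula gives

$$G_{00}=\frac1{v_0-F},\qquad F=z+\Sigma,\qquad \Sigma=(f,G'f),$$

where $F$ is independent of $v_0$. We define

$$Y=\operatorname{Im}F,\qquad X^2=\frac Y\eta=1+\|G'f\|^2 . \tag{9}$$

Since $Y\ge\eta$, averages over one on-site energy $v$ satisfy

$$\Big\langle\frac1{|v-F|}\Big\rangle_v\le\frac{C\ell}W,\qquad \Big\langle\frac Y{|v-F|^2}\Big\rangle_v=\frac\pi W\,\chi(F). \tag{10}$$

Here $\chi(\zeta)\le1$ is the harmonic measure of $[-W/2,W/2]$ seen from the point $\zeta$ of the upper half-plane.

**Lemma 1.** *If $\langle|\Sigma|\rangle=o(D)$ uniformly in $E\in I$, then*

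$$Q(\eta)=\frac1{|I|}\int_I\langle1-X^{-2}\rangle\,dE+o(\lambda). \tag{11}$$

The spectral identity behind this lemma is standard; see, for example, Ref. [9].

*Proof.* We have

$$\operatorname{Im}G_{00}-\eta|G_{00}|^2=\iint\frac\eta2\Big|\frac1{E_1-z}-\frac1{E_2-z}\Big|^2\sigma(dE_1)\sigma(dE_2).$$

The integral of the integrand over all real $E$ is $\pi\omega^2/(\omega^2+4\eta^2)$, where $\omega=E_2-E_1$.

Since $\int(E_1-v_0)^2\sigma(dE_1)=D$, the measure $\sigma$ has mass at most $D^{-1/3}$ at distance more than $D^{2/3}$ from $v_0$. With probability $1-O(D^{-1/3})$, the energy $v_0$ is farther than $2D^{2/3}$ from the ends of $I$. Apart from these exceptions, $E_1$ and $E_2$ are both inside $I$ or both outside, at distance at least $D^{2/3}$ from its ends. Restricting the $E$-integral to $I$ then amounts to multiplying it by $\mathbf 1_I(E_1)$, with error $O(D^{-2/3})$. Hence $\langle\sigma(I)\rangle=\frac12+O(D^{-1/3})$ and

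$$Q(\eta)=\frac2\pi\int_I\big\langle\operatorname{Im}G_{00}-\eta|G_{00}|^2\big\rangle\,dE+O(D^{-1/3}).$$

The quantity being averaged equals $(1-X^{-2})Y/|v_0-F|^2$. Average it over $v_0$ with Eq. (10), and use $1-\chi(F)\le C(\eta+|\Sigma|)/W$. ∎

## IV. Chains of resonances

### A. The physical picture

This subsection is heuristic and is not used in the proofs. On a tree one has the recursion of Ref. [3],

$$X^2=1+\sum_j\frac{X_j^2}{|v_j-F_j|^2}.$$

For small $\lambda$ the typical value of $X$ is close to 1. A large value comes from one neighbour, which may owe its own large value to one of its neighbours, and so on along a chain.

Put $u=2\lambda\ln X$ and weight each configuration by $X$. A step with energy mismatch $s=|v_j-F_j|$ then has weight $2\lambda\,ds/s$, which is Lebesgue measure in the new value of $u$.

Two conditions limit a step. First, the mismatch cannot be smaller than the width $\eta X_j^2$. This gives $u+u'<2t$. Second, it cannot be much larger than $W$, and a mismatch much smaller than $1/W$ pushes the next site out of the band. This gives $|u-u'|<2a$. Equation (8) is the sum over all chains that obey these conditions.

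### B. The transfer operator and the tangent

The kernel (7) is symmetric and is supported in $[0,u_*)^2$, where $u_*=t+\min(t,a)$. It maps bounded functions to bounded Lipschitz functions. It is irreducible on $(0,u_*)$, because it joins nearby points of $(0,t)$ and joins each point of $[t,u_*)$ to a subinterval of $(0,t)$.

By the Perron–Frobenius theorem, $\Lambda$ is an eigenvalue. Its eigenfunction $\varphi_1$ is Lipschitz, positive on $[0,u_*)$ and zero beyond. The function $\Lambda(t)$ is continuous, and using $\varphi_1$ as a trial function shows that it is strictly increasing. Thus $\Lambda<1$ for $t<t_c$, and $\Lambda>1$ for $t>t_c$.

For $j\ge1$ we have $\|T^j\varphi\|_\infty\le2t\Lambda^{j-1}\|\varphi\|_\infty$. So for $t<t_c$ the series

$$U=\sum_{j\ge0}T^j\,\mathbf 1_{[0,\,2\min(t,a))} \tag{12}$$

converges uniformly, and $\Phi_a(t)=U(0)$ is continuous in $t$.

For $t\le a$ the second condition in Eq. (7) is void, and $T\varphi(u)=\int_0^{2t-u}\varphi$ on $[0,2t]$. The positive eigenfunction is $\cos(\pi u/4t)$, so $\Lambda=4t/\pi$. If also $t<\pi/4$, the equation $U=1+TU$ on $[0,2t)$ has the solution

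$$U(u)=\frac{\cos(u-t+\pi/4)}{\cos(t+\pi/4)}.$$

Therefore

$$\Phi_a(t)=\tan\Big(\frac\pi4+t\Big)\quad\Big(t\le a,\ t<\frac\pi4\Big),\qquad t_c=\frac\pi4\quad\Big(a\ge\frac\pi4\Big). \tag{13}$$

In this case the polytopes in Eq. (8) are the classical zigzag polytopes, and Eq. (13) is André's generating function $\sec2t+\tan2t$ for alternating permutations [11].

## V. Loops in the hypercubic lattice

On $\mathbb Z^d$ the neighbours of the origin remain connected after the origin is removed. We show that the imaginary part of the tree recursion still holds approximately, and that its terms are almost independent in pairs. Nothing more will be needed. In this section $r$ and $r'$ denote neighbours of the origin.

**Lemma 2.** *On $\mathbb Z^d$, let $t<a/6$. For every site $y$ put $x_y^2=\operatorname{Im}G_{yy}/\eta$, and let $\hat X^2=1+\sum_rx_r^2$. Then:*

*(a) $\langle Y\rangle=O(\lambda)$ and $\langle|\Sigma|^2\rangle\le CD/\eta$.*

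*(b) $\langle|X-\hat X|\rangle=o(\lambda)$.*

*(c) $\sum_{r\ne r'}|\operatorname{Cov}(\alpha(x_r^2),\beta(x_{r'}^2))|=o(\lambda)$, uniformly over functions $\alpha,\beta$ with Lipschitz constant at most 1.*

*Proof.* The assumption on $t$ gives $\eta\ge D^{-\gamma}$ for some $\gamma<1/6$ and all large $D$.

*Part (a).* We use the averaged walk expansion of Constantinescu, Fröhlich and Spencer [12]. For $\operatorname{Im}z>D$, the entry $G'_{rr'}$ is a sum over walks from $r$ to $r'$ that avoid the origin. Up to a sign, a walk contributes a factor $(v_y-z)^{-n}$ for each site $y$ that it visits $n$ times.

Let $z$ vary in the half-strip $|\operatorname{Re}z-E|<1$, $\operatorname{Im}z>0$. Deforming $[-W/2,W/2]$ into the lower semicircle gives

$$|\langle(v-z)^{-n}\rangle|\le(C/W)^n .$$

Since $D/W\to0$, the averaged series converges uniformly in the half-strip. By analyticity it equals $\langle G'_{rr'}\rangle$ there. Summing over all walks that start at a neighbour of the origin gives $|\langle\Sigma\rangle|\le C\lambda$. Part (a) follows, because $|\Sigma|^2\le D\|G'f\|^2\le DY/\eta$.

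*Part (b).* Let $R=\eta^{1/2}W^{1/4}$, which tends to infinity. Call $r$ *near* if $|v_r-E|\le R$, and *far* otherwise. Split $f=f_{\rm near}+f_{\rm far}$ accordingly.

We treat the far neighbours by the same expansion. In the half-strip,

$$|\langle(v-z)^{-n};\,|v-E|>R\rangle|\le\frac{C\ell}W\Big(\frac2R\Big)^{n-1}.$$

Cut a walk from $r$ to $r'$ at each visit to $\{r,r'\}$, and give every other visit the weight $C/W$. The pieces that return to their starting point have total weight at most $C\lambda$.

Now let $r\ne r'$. These sites are not adjacent, and two distinct sites have at most two common neighbours. So there are at most $2D^{j-1}$ pieces from $r$ to $r'$ with $j$ interior visits, and their total weight over all $j\ge1$ is at most $C/W$. Summing over the sequences of pieces, we obtain at $z=E+i\eta$

$$|\langle G'_{rr'};\,r,r'\text{ far}\rangle|\le\frac{C\ell^2}{W^3}\quad(r\ne r'),\qquad \langle\operatorname{Im}G'_{rr};\,r\text{ far}\rangle\le\frac{C\ell}{WR}.$$

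In the second bound, the walk of length zero contributes at most $2\eta/WR$. For real vectors $g$ we have $\eta\|G'g\|^2=\operatorname{Im}(g,G'g)$. Hence

$$\big\langle\|G'f_{\rm far}\|^2\big\rangle+\frac1\eta\Big\langle\sum_{r\ \rm far}\operatorname{Im}G'_{rr}\Big\rangle\le\frac{C\ell^2}{\eta R}. \tag{14}$$

Next we restore the origin. The difference $G-G'$ equals $G_{00}\phi\phi^{\mathsf T}$, where $\phi=\delta_0-G'f$. Its trace norm is therefore $\Delta=Y|G_{00}|/\eta$. By Eq. (10) and part (a),

$$\Delta\le\frac1\eta,\qquad\langle\Delta\rangle\le\frac{C\ell}{W\eta},\qquad\langle\Delta^2\rangle\le\frac C{W\eta^2}. \tag{15}$$

A nonzero vector can be written as $r'-r$ in at most two ways. By translation invariance,

$$\sum_{r\ne r'}\langle|G_{rr'}|^2\rangle\le2\sum_y\langle|G_{0y}|^2\rangle=\frac2\eta\langle\operatorname{Im}G_{00}\rangle\le\frac{2\pi}{W\eta}.$$

By Eq. (15), the same sum for $G'$ is at most $C/W\eta^2$. The expected number of ordered pairs of distinct near neighbours is at most $R^2$. The Cauchy–Schwarz inequality gives

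$$\Big\langle\Big|\,\|G'f_{\rm near}\|^2-\frac1\eta\sum_{r\ \rm near}\operatorname{Im}G'_{rr}\Big|\Big\rangle\le\frac{CR}{\eta^2\sqrt W}. \tag{16}$$

We also have $\sum_r|G_{rr}-G'_{rr}|\le\Delta$. Combine this with Eqs. (14)–(16), using the triangle inequality and $(b-b')^2\le|b^2-b'^2|$ for $b,b'\ge0$. The result is

$$\langle(X-\hat X)^2\rangle\le C\ell^2\eta^{-3/2}W^{-1/4}.$$

Since $\gamma<1/6$, this is bounded by a negative power of $D$, which proves (b).

*Part (c).* Enumerate the sites. Let $v^{(i)}$ be the potential with the $i$-th value replaced by an independent copy, and let $v^{[i]}$ have the first $i$ values replaced by their copies. For continuous functions $\mathcal A,\mathcal B$ of the potential,

$$\operatorname{Cov}(\mathcal A,\mathcal B)=\frac12\sum_i\Big\langle\big[\mathcal A(v)-\mathcal A(v^{(i)})\big]\big[\mathcal B(v^{[i-1]})-\mathcal B(v^{[i]})\big]\Big\rangle .$$

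This resampling identity (compare Ref. [13]) follows by telescoping in $\mathcal B$ and exchanging the $i$-th value with its copy.

Apply it to $\mathcal A=\alpha(x_0^2)$ and $\mathcal B=\beta(x_y^2)$, and sum the absolute values over all $y$. Changing one on-site energy changes $G$ by at most $2/\eta$ in trace norm. So for each $i$, the moduli of the second bracket sum over $y$ to at most $2/\eta^2$. By translation invariance, the mean moduli of the first bracket sum over $i$ to at most $2\langle\Delta\rangle/\eta$. Thus

$$\sum_y|\operatorname{Cov}(\alpha(x_0^2),\beta(x_y^2))|\le\frac{C\ell}{W\eta^4}=o(\lambda).$$

The sum in (c) is at most twice this one. ∎

## VI. A linear equation for the tail of the self-energy distribution

We now treat the two lattices together.

- On $\mathbb Z^d$, assume $t<a/6$ and put $n=D$. Let $\Gamma_1,\dots,\Gamma_n$ be the entries $G_{rr}$ at the neighbours of the origin.
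- On the Bethe lattice, delete one branch at the origin and put $n=D-1$. The symbols $F,\Sigma,X,Y$ now refer to this rooted tree. Let $\Gamma_j$ be the Green functions of its $n$ branches at their roots. They are independent, and $\Sigma=\sum_j\Gamma_j$.

In both cases each $\Gamma_j$ has the law of $\Gamma=1/(v-F)$, with $v$ independent of $F$. So $x_j=(\operatorname{Im}\Gamma_j/\eta)^{1/2}$ has the law of

$$x=\frac X{|v-F|}.$$

On the tree, statements (b) and (c) of Lemma 2 hold with zero error. Equation (10) gives $\langle Y\rangle=O(\lambda)$ and $\langle|\Sigma|\rangle\le C\ell$ there. On both lattices, therefore, the event $\Omega=\{|\Sigma|\le W/8\}$ has probability tending to 1.

Put $w=\min(1,W/|F|)$, so that $w=1$ on $\Omega$. Define two numbers $m,m'$ and a measure $\nu$ on $[0,\infty)$ by

$$m=\langle Xw\rangle,\qquad \nu(\varphi)=\langle X\varphi(2\lambda\ln X);\Omega\rangle,\qquad m'=m-\nu(1).$$

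The number $m$ is finite, and it is at least $1/2$ for large $D$. We do not assume that it stays bounded. Finally, set

$$M=\lambda^{-2},\qquad p=n\,\mathbb P(x>M/2),\qquad h(x)=x\,\varphi(2\lambda\ln x).$$

### A. Integration over one on-site energy

**Lemma 3.** *For all $y>0$,*

$$n\,\mathbb P(x>y)\le\frac{C\lambda m}y,\qquad n\langle x;\,x>1\rangle\le Cm,\qquad n\langle x\rangle\le C\ell m. \tag{17}$$

*For each bounded function $\varphi$,*

$$n\big\langle h(x);\ x>M,\ |\Gamma|\le W/16\big\rangle=\nu(T\varphi)+O(m')+o(m). \tag{18}$$

*Proof.* We condition on $F$. If $|F|>W$, then $nx\le2\lambda Xw$. This case contributes $O(\lambda m)$ to $n\langle x\rangle$, and by Markov's inequality it contributes $O(\lambda m/y)$ to $n\mathbb P(x>y)$.

If $|F|\le W$, then $w=1$ and $\mathbb P_v(x>y)\le2X/yW$. Moreover,

$$n\langle x;x>1\rangle_v\le\lambda X\int_{-X}^X\frac{d\varepsilon}{\sqrt{\varepsilon^2+Y^2}}\le2\lambda X\operatorname{arsinh}\frac1\eta\le CX .$$

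Together with Eq. (10), these bounds prove Eq. (17). They also show that $\Omega^c$ contributes $O(m')$ to Eq. (18).

On $\Omega$, use $s=|v-F|$ as the integration variable on each side of $\operatorname{Re}F$. It runs from $Y$ to a value between $W/8$ and $2W$, and $|dv|/s=ds/\sqrt{s^2-Y^2}$. On $(Y,\infty)$ this measure exceeds $ds/s$ by a total mass $\ln2$. The restrictions in Eq. (18) read $16/W\le s<X/M$. With $u=2\lambda\ln X$, the conditional contribution is therefore

$$\frac{nX}W\Big[2\int\varphi(u-2\lambda\ln s)\,\mathbf 1\{\max(Y,1/W)<s<\min(X,W)\}\,\frac{ds}s+O(\ln M)\Big].$$

Substitute $u'=u-2\lambda\ln s$. Since $Y=\eta X^2$, the domain becomes

$$u'>0,\qquad u+u'<2t,\qquad|u-u'|<2\lambda\ln W.$$

As $\lambda\ln M\to0$ and $\lambda\ln W\to a$, the contribution is $X[T\varphi(u)+o(1)]$, uniformly on $\Omega$. ∎

### B. Dominance of a single resonant neighbour

**Lemma 4.** *We have $m'=o(m)$. If $\varphi$ is bounded and Lipschitz with $\inf\varphi>0$, then*

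$$-Cpm-o(m)\ \le\ \nu(\varphi)-\varphi(0)-\nu(T\varphi)\ \le\ o(m). \tag{19}$$

In particular, if $p\to0$, then by linearity

$$\nu(\varphi)=\varphi(0)+\nu(T\varphi)+o(m)\quad\text{for every bounded Lipschitz }\varphi. \tag{20}$$

*Proof.* Call $j$ *resonant* if $x_j>M$. Let $N$ be the number of resonant indices, and put $Z^2=1+\sum_{\rm res}x_j^2$.

*Non-resonant neighbours.* We have

$$0\le\hat X-Z\le\sum_j\min(x_j,x_j^2)\,\mathbf 1\{x_j\le M\}.$$

By the first bound in Eq. (17), the right side has mean $O(\lambda m\ln M)$. With Lemma 2(b), this gives $\langle|X-Z|\rangle=o(m)$.

*Resonant neighbours.* For small $\lambda$, the function $h$ is increasing and uniformly Lipschitz on $[1,\infty)$, and $h(x)/x^2$ is decreasing. Consequently the quantity

$$\mathcal R=h(1)+\sum_{\rm res}h(x_j)-h(Z)$$

satisfies

$$0\le\mathcal R\le h(1)N+\sum_{i\ne j\ \rm res}h(x_j).$$

Choose functions $\alpha,\beta$ with Lipschitz constant at most 1 such that

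$$x\mathbf 1_{x>M}\le\alpha(x^2)\le x\mathbf 1_{x>1},\qquad \mathbf 1_{x>M}\le\beta(x^2)\le\mathbf 1_{x>M/2}.$$

Lemma 2(c) and Eq. (17) then give $\langle\mathcal R\rangle\le Cpm+o(m)$. Up to an error of mean modulus $o(m)$, we have

$$h(X)=\varphi(0)+\sum_{\rm res}h(x_j)-\mathcal R. \tag{21}$$

*The real part of the self-energy.* On $\mathbb Z^d$, Lemma 2(a) and the Cauchy–Schwarz inequality give $\langle X;\Omega^c\rangle\le C/(\eta\sqrt W)\to0$. Hence $m'\to0$ and $\nu(\varphi)=\langle h(X)\rangle+o(1)$. Also $|\Gamma_j|\le1/\eta<W/16$. Averaging Eq. (21) and using Eq. (18) proves the lemma in this case.

On the tree, let $\theta$ be either $\mathbf 1_\Omega$ or $w$. We claim that

$$\sum_j\Big\langle x_j\,\big|\theta-\mathbf 1\{|\Gamma_j|\le W/16\}\big|\Big\rangle=o(m). \tag{22}$$

Write $\Sigma=\Gamma_j+\Sigma'$. The variable $\Sigma'$ is independent of $\Gamma_j$, and $\langle|\Sigma'|\rangle\le C\ell$. We condition on $\Gamma_j$.

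If $|\Gamma_j|\le W/16$, the conditional mean of $1-\theta$ is at most $\mathbb P(|\Sigma'|>W/16)\le C\ell/W$. By Eq. (17), this case contributes $O(\ell^2m/W)$.

If $|\Gamma_j|>W/16$, the conditional mean of $\theta$ is at most $CW/|\Gamma_j|$. This is trivial for $|\Gamma_j|\le4W$. For larger $|\Gamma_j|$ it holds because $|F|\ge|\Gamma_j|/4$ unless $|\Sigma'|>|\Gamma_j|/2$. Since $x/|\Gamma|=X$, this case contributes at most

$$CWn\,\langle X;\ |v-F|<16/W\rangle\le C\lambda m .$$

This proves Eq. (22).

Comparing the two choices of $\theta$, and using $Z\le1+\sum_jx_j$, gives $m'=\langle X(w-\mathbf 1_\Omega)\rangle=o(m)$. Now multiply Eq. (21) by $\mathbf 1_\Omega$ and average. Equations (22) and (18) yield Eq. (19). ∎

## VII. Correlations above and below the scale $\delta_\xi$

### A. High frequencies: $t<t_c$

Apply the upper bound in Eq. (19) to $\varphi=\sum_{j\ge0}T^j1$. It gives $\nu(1)\le\varphi(0)+o(m)$. Since $\nu(1)=m-o(m)$, the number $m$ is bounded. Equation (17) then shows that $p\to0$, so Eq. (20) holds.

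For any bounded Lipschitz $g$, take $\varphi=\sum_jT^jg$ in Eq. (20). We find $\nu(g)\to\sum_jT^jg(0)$. Thus $\nu$ converges weakly to a measure consisting of a unit atom at 0 and an absolutely continuous part. By Eq. (12), the limit gives the interval $[0,2\min(t,a))$ the mass $\Phi_a(t)$.

Put $q=x^2/(1+x^2)$. Integration over $v$ gives

$$n\langle q\rangle=\frac{\pi n}W\Big\langle X\,\frac{\chi(\zeta)}{\sqrt{1+\eta^2X^2}}\Big\rangle,\qquad \zeta=\operatorname{Re}F+i\sqrt{X^2+Y^2}.$$

We have $\chi(\zeta)\le C\min(1,W/|\zeta|)\le Cw$, so $\Omega^c$ contributes $O(m')=o(1)$ to the average.

On $\Omega$, the factor multiplying $X$ is at most 1. Fix $\epsilon>0$ and write $u=2\lambda\ln X$. For $u\le2\min(t,a)-\epsilon$ the factor tends uniformly to 1, because $\eta X$ and $X/W$ tend to 0. For $u\ge2\min(t,a)+\epsilon$ it tends uniformly to 0, because one of them diverges. Hence

$$n\langle q\rangle=\pi\lambda\,[\Phi_a(t)+o(1)].$$

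With $q_j=x_j^2/(1+x_j^2)$, the inequalities $1+x_j^2\le\hat X^2\le\prod_i(1+x_i^2)$ imply

$$\sum_jq_j-\sum_{i\ne j}q_iq_j\ \le\ 1-\hat X^{-2}\ \le\ \sum_jq_j .$$

By Lemma 2(c), the double sum has mean $o(\lambda)$. By Lemma 2(b), we may replace $\hat X$ by $X$. We conclude that

$$\langle1-X^{-2}\rangle=\pi\lambda\,[\Phi_a(t)+o(1)]. \tag{23}$$

### B. Low frequencies: $t>t_c$

We first show that $\liminf p>0$. Otherwise Eq. (20) holds along a subsequence. With $\varphi=\varphi_1$ it gives

$$\varphi_1(0)+(\Lambda-1)\,\nu(\varphi_1)=o(m).$$

Both terms are nonnegative and $\varphi_1(0)>0$. So $m\to\infty$ and $\nu(\varphi_1)=o(m)$.

The function $T1$ is continuous and vanishes on $[u_*,\infty)$. Hence $T1\le\epsilon+C_\epsilon\varphi_1$ for each $\epsilon>0$, and $\nu(T1)=o(m)$. Equation (20) with $\varphi=1$ now gives $m=o(m)$, a contradiction.

Next we show that $X\to\infty$ in probability. For $y\ge2$, choose $\beta$ with Lipschitz constant at most 1 and $\mathbf 1_{x>y}\le\beta(x^2)\le\mathbf 1_{x>y/2}$. The sum $\sum_j\beta(x_j^2)$ has mean $b\ge n\mathbb P(x>y)$. By Lemma 2(c), its variance is at most $b+o(1)$. The second moment inequality gives

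$$\mathbb P(\hat X>y/2)\ge\frac{b^2}{b^2+b+o(1)}. \tag{24}$$

Take $y=M/2$ first. By Lemma 2(b) and $\langle Y\rangle=O(\lambda)$, the event $\Omega\cap\{X>M/5,\ Y\le1\}$ has probability at least $c>0$.

On this event, every $v$ with $|v-\operatorname{Re}F|\le\lambda^{-3/2}$ lies in $[-W/2,W/2]$ and gives $x>\lambda^{-1/2}/10$. Therefore

$$n\,\mathbb P\big(x>\lambda^{-1/2}/10\big)\ge c\,\lambda^{-1/2}\to\infty .$$

Applying Eq. (24) again with $y=\lambda^{-1/2}/10$ shows that $\hat X$, and hence $X$, tends to infinity in probability. Thus

$$\langle1-X^{-2}\rangle\to1 . \tag{25}$$

### C. Proof of Theorems 1 and 2

On the Bethe lattice, restoring the deleted branch increases $\langle1-X^{-2}\rangle$ by an amount between 0 and $\langle q\rangle$. So Eqs. (23) and (25) remain valid. The hypothesis of Lemma 1 holds on both lattices. We obtain $Q(\eta)/\lambda\to\pi\Phi_a(t)$ for $t<t_c$, and $Q(\eta)\to1$ for $t>t_c$. On $\mathbb Z^d$ this is subject to $t<a/6$.

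For $\epsilon>0$, Eq. (4) gives

$$(1-4e^{-2\epsilon/\lambda})\,S(\eta e^{\epsilon/\lambda})\le Q(\eta)\le S(\eta e^{-\epsilon/\lambda})+e^{-2\epsilon/\lambda}.$$

Since $\Phi_a$ is continuous, the same limits hold for $S$. This proves Theorem 2, and with Eq. (13) it proves Theorem 1(i).

If $a>3\pi/2$, the interval $\pi/4<t<a/6$ is not empty, and Theorem 1(ii) holds on it. It extends to larger $t$ because $S$ and $Q$ are monotone in $\eta$ and at most 1. ∎

## VIII. Metal and insulator on the Bethe lattice

The tangent law holds at high frequencies for every $a>0$, including $W>W_c$. The inequality $\mu>1$ in some window is therefore not by itself the sign of a metal. The phases differ for $t>a$, which corresponds to $\omega<1/D$.

For finite $a$, let $\kappa^2$ be the unique real number below $(\pi/2a)^2$ such that

$$\frac{2\sin(2a\kappa)}\kappa=1 . \tag{26}$$

It has the sign of $4a-1$, and $\kappa^2\sim24(4a-1)$ as $a\to1/4$. Expressions at $\kappa=0$ are defined by continuity.

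**Theorem 3.** *The limiting function of Theorem 2 has the following properties.*

*(i) $t_c=\pi/4$ for $a\ge\pi/4$. For $1/4<a<\pi/4$ one has $a<t_c<\infty$. For $a\le1/4$ one has $t_c=\infty$.*

*(ii) $\Phi_a$ is convex on all of $(0,t_c)$ if and only if $a\ge\pi/4$. For smaller $a$, its derivative drops by 2 at $t=a$.*

*(iii) As $a\downarrow1/4$, $t_c=\pi/\kappa+O(1)$. If $a\to1/4$ and $t\to\infty$, with $\kappa^2t^2$ tending to a finite limit below $\pi^2$, then*

$$\Phi_a'(t)\sim\frac{\kappa^2}{\sin^2\kappa t}. \tag{27}$$

*Proof.* *Part (i).* The first claim is Eq. (13). For $a<\pi/4$ we have $\Lambda(a)=4a/\pi<1$, so $t_c>a$. The Schur test gives $\Lambda\le4a$, and the inequality is strict because $\Lambda$ is strictly increasing. This settles the case $a\le1/4$.

For $t\ge a$, put $g(u)=\kappa^{-1}\sin\kappa(u_*-u)$. Equation (26) implies

$$\int_{u-2a}^{\min(u+2a,\,2t-u)}g(u')\,du'=g(u),\qquad0\le u<u_* . \tag{28}$$

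The left side differs from $Tg(u)$ only by the integral over $u'<0$. If $a>1/4$, choose $t=\pi/\kappa-a$, which exceeds $a$. Then $g\ge0$ on $[0,u_*]$ and $g\le0$ on $[-2a,0]$. So $Tg\ge g$ on $[0,u_*]$, and $t_c\le\pi/\kappa-a$.

*Part (ii).* The term $j=1$ in Eq. (8) equals $2\min(t,a)$. In the terms with $j\ge2$, the conditions $u_1<2t$ and $u_j<2t$ are redundant. Differentiating such a term in $t$ places one pair on the face $u_i+u_{i+1}=2t$. Summing over $i$ and $j$ gives

$$\Phi_a'(t)=2\cdot\mathbf 1\{t<a\}+2\int_{|u-t|<\min(t,a)}U(u)\,U(2t-u)\,du . \tag{29}$$

The integral is continuous on $0<t<t_c$ by dominated convergence. This proves the jump. Convexity for $a\ge\pi/4$ follows from Eq. (13).

*Part (iii).* Suppose $t\ge a$ and $\kappa^2(t+3a)^2<\pi^2$. Then $g>0$ on $[-2a,u_*)$. So $Tg\le g$ on $[0,u_*)$, with strict inequality for $u<2a$. Pairing with $\varphi_1$ gives $\Lambda<1$. Together with the bound in part (i), this proves $t_c=\pi/\kappa+O(1)$.

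By Eq. (28), $g(u')/g(u)$ on the interval of integration is the transition density of a Markov chain $u_0,u_1,\dots$. Kill the chain when it becomes negative. Equation (12) becomes

$$\frac{U(u)}{g(u)}=\mathbb E_u\sum_j\frac{\mathbf 1\{0\le u_j<2a\}}{g(u_j)} .$$

In the stated limit, $g(u)/g(0)\to1$ uniformly on bounded sets. Therefore

$$U(u)=(1+o(1))\,\frac{g(u)}{g(0)}\,\mathbb E_u\mathcal N,$$

where $\mathcal N$ is the number of visits to $[0,2a)$. From this interval the chain is killed within two steps with probability at least $c$. So $\mathcal N$ has uniformly exponential tails.

On bounded sets, the transition kernel converges in total variation to that of the random walk with steps uniform on $(-\frac12,\frac12)$. This walk is killed almost surely. Hence $\mathbb E_u\mathcal N$ converges to its value for the walk, uniformly for $u\in[L-1,L]$, for any fixed $L>2$.

We now use a classical fact [14]. Start a walk at 0, with a symmetric, bounded, compactly supported step density of variance $\varsigma^2$, and kill it on the negative half-line. Its expected density of visits at $u$ is the renewal density of the ascending ladder heights, and tends to $\sqrt2/\varsigma$ as $u\to\infty$. For our walk $\varsigma^2=1/12$, and by time reversal this density equals $\mathbb E_u\mathcal N$.

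Start the chain at a point with $|u-t|<a$ and stop it at its first passage below $L$. Taking the limit and then letting $L\to\infty$ gives $\mathbb E_u\mathcal N\to\sqrt{24}$, uniformly for such $u$. Also $g(u)\sim u_*-u$ there. Equation (29) yields

$$\Phi_a'(t)\sim\frac{48}{g(0)^2}\int_0^{1/2}y\Big(\frac12-y\Big)dy=\frac1{g(0)^2},$$

which is equivalent to Eq. (27). ∎

Part (iii) can be compared with earlier predictions, bearing in mind that here $D\to\infty$ is taken first. It reproduces the law $\ln(1/\delta_\xi)\propto(W_c-W)^{-1/2}$ of Refs. [7,8]. At criticality it gives $K(\omega)\simeq\pi/(2\omega\ln^2\omega)$ in the averaged sense of Sec. II. This agrees with the logarithmic correction of Ref. [9], rather than with the power $3/2$ of Ref. [8].

In the insulator the sine in Eq. (27) becomes a hyperbolic sine, and the weight per decade decreases towards low frequencies. In the nearly critical metal this weight decreases until $t\simeq t_c/2$ and then increases again.

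## IX. Conclusion

We have found how the weight of the two-eigenfunction correlation is distributed over frequency scales, for box disorder in the limit (2) and energies in the central half of the band.

On $\mathbb Z^d$ the weight follows the tangent law (5), for $t<\pi/4$ and frequencies above $d^{-\gamma}$ with $\gamma<1/6$. In this range the averaged exponent exceeds one, as Cuevas and Kravtsov suggested, although the dependence is not a single power law. For $d\ll W\le0.42\,d\ln d$ the pole of the tangent lies inside this range. It fixes the scale $\ln(1/\delta_\xi)\sim\pi W/8d$, at which almost all the weight is concentrated and the averaged return probability falls from 1 to 0.

On the Bethe lattice the polytope sum (8) gives the limiting law on both sides of the transition. It separates two metallic regimes. For $W\le W_c/\pi$ the weight per decade grows at every scale down to $\delta_\xi$, and for $W_c/\pi<W<W_c$ it does not. This boundary is sharp in the limit $D\to\infty$; we do not claim a phase transition there at finite $D$.

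The theorems concern wide frequency windows. They do not give pointwise asymptotics of $K$, or its shape within the scale $\delta_\xi$. We expect Eq. (8) to hold on $\mathbb Z^d$ for all $t<t_c$, but the estimates of Sec. V prove this only for $t<a/6$.
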